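# On the Edge Memory of Most Expressive Temporal Graph Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

*Time-then-graph* representations keep a recurrent state on every edge of a temporal graph, while *time-and-graph* representations keep states only on nodes. We ask how much must be remembered on an edge when node states are unrestricted and every update is equivariant. For graphs with $n$ nodes and long histories, the answer is $\Theta(\log\log n)$ bits: $22\log^2 n$ states per edge give a most expressive representation for any number of snapshots and any attributes, and $\lfloor\log n\rfloor$ states are necessary. If updates are limited to the Weisfeiler-Leman test of any fixed dimension and depth, the requirement rises exponentially, to $\Theta(\log n)$ bits. The upper bound rests on a new theorem about permutation groups: along any chain of subgroups in which the orbits of two points stay fixed, the orbit of the pair changes $O(\log^2 n)$ times.

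## 1. Introduction

Gao & Ribeiro (2022) compare two frameworks for equivariant temporal graph representations. *Time-and-graph* reads snapshots in order and carries a state for each node. *Time-then-graph* encodes the history of every node and edge with an RNN, then applies a static GNN. With 1-WL GNNs the second framework is strictly more expressive. It pays for this with its edge RNN, which their proof asks to copy each edge's history and which is the bottleneck on their largest dataset.

How much of that edge state is needed? Their Theorem 3.6 suggests that none is, since it states that the frameworks are equivalent when the graph component is a most expressive GNN (GNN$^+$). For the node-state recurrence in their Equation (5), this equivalence fails. Take the matching $\{12,34\}$, followed either by itself or by $\{13,24\}$. Equivariance gives all four nodes one common state at each step, the same in both cases, although the two temporal graphs are not isomorphic. Node states can record *what* the past was up to isomorphism, but they cannot always record *where* it lies relative to the next snapshot.

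We determine the cost of this missing information, up to a factor of two in the number of bits. All logarithms are to base 2.

**Contributions.**

1. With GNN$^+$ updates, $2\log\log n+5$ bits per edge make time-and-graph most expressive, whatever the number $T$ of snapshots. Once $T\ge\log\log n+2$, at least $\log\lfloor\log n\rfloor$ bits are necessary, even to match a one-layer time-then-graph model.
2. With 1-WL updates of any depth, or $k$-WL updates of fixed depth, the corresponding threshold for long histories is $\Theta(\log n)$ bits.
3. The edges of any attributed graph can be recolored with $O(\log^2 n)$ colors without changing its automorphism group, provided node orbits are marked. Consequently, every 2-closed permutation group is the automorphism group of a digraph with $O(\log^2 n)$ edge colors.

## 2. Time-and-graph with Edge Memory

**Background.** Let $V=\{1,\dots,n\}$ with $n\ge2$. A temporal graph is a sequence $\mathcal G=[(X_{:,t},A_{:,:,t})]_{t=1}^T$ of snapshots. Attributes lie in $\mathbb R^p$, and $0$ denotes an absent edge. Loops are treated as node attributes, and an undirected edge as two ordered pairs.

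The *history* of $(i,j)$ at time $t$ is $A_{i,j,\le t}$, and $E_t$ is the set of pairs with nonzero history. The *aggregated graph* has edge set $E_t$ and histories as attributes. An isomorphism of temporal graphs applies one permutation to all snapshots.

**Definition 2.1 ($q$-state model).** A $q$-state model keeps a memory $M_t=(h_t,E_t,c_t)$. Each node state $h_{i,t}$ is a real vector of unrestricted dimension, and $c_t:E_t\to\{1,\dots,q\}$ gives the edge states. Starting from $h_0=0$ and $E_0=\emptyset$, the model computes
$$M_t=U_t(M_{t-1},X_{:,t},A_{:,:,t}),$$
where each $U_t$ commutes with permutations of $V$. Its output is $h_T$.

Allowing an arbitrary equivariant $U_t$ corresponds to using a GNN$^+$ with node and edge outputs. Ordinary time-and-graph is the special case that ignores $E_t$ and $c_t$.

**Definition 2.2 (Expressivity).** A model is *most expressive* if $h_{i,T}(\mathcal G)=h_{i',T}(\mathcal G')$ holds exactly when some isomorphism $\mathcal G\to\mathcal G'$ maps $i$ to $i'$.

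A model *counts histories* if two temporal graphs with different multisets of edge histories always receive different multisets of outputs. This is required only for undirected graphs with binary edge attributes and no node attributes.

Counting histories is a weak requirement. A time-then-graph model meets it with one message passing layer, and every most expressive model meets it.

**Weisfeiler-Leman updates.** The *step graph* at time $t$ is the input of $U_t$, viewed as a static graph. It has node attributes $(h_{i,t-1},X_{i,t})$ and edge attributes $(c_{t-1}(i,j),A_{i,j,t})$, where $c_{t-1}=0$ outside $E_{t-1}$.

**Definition 2.3 (WL-bounded model).** Let $k,L\ge1$, and run $L$ rounds of $k$-WL on the step graph. A model is *$(k,L)$-bounded* if, at each step:

- $h_{i,t}$ is a function of the color of $i$ and the multiset of all colors;
- $c_t(i,j)$ is a function of the attribute of $(i,j)$ in the step graph and the old and new states of $i$ and $j$.

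## 3. Expressivity of Edge Memory

**Theorem 3.1 (Edge Memory with GNN$^+$).** *Let $n,T\ge2$.*

*(a) There is a most expressive model with $q\le22\log^2n$.*

*(b) Every model that counts histories has $q\ge\min\{\lfloor\log n\rfloor,\ 2^{T-1}-1\}$.*

With binary edge attributes, copying histories until the last step takes $2^{T-1}-1$ states. By (b), copying is exactly optimal while this number is at most $\log n$. By (a), the requirement stops growing soon afterwards. For $T\ge3$ and $n\ge4$, the optimum is therefore $\Theta(\min\{T,\log\log n\})$ bits.

For (a), nodes store the isomorphism type of the past and their own orbit in it. Edge states then have to remove every symmetry that the past does not have, while equivariance forces them to keep every symmetry that it does have. The next theorem is the reason few states suffice.

**Theorem 3.2 (Orbit Splitting).** *Let $G_0\ge G_1\ge\dots\ge G_\tau$ be permutation groups on $n\ge2$ points. Suppose that the orbits $G_tx$ and $G_ty$ do not depend on $t$. Then the orbit $G_t(x,y)$ of the ordered pair takes at most $22\log^2n$ distinct values.*

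Take $G_t$ to be the automorphism group of the first $t$ snapshots. The theorem says that the symmetry class of an edge can split only $O(\log^2n)$ times before the class of an endpoint splits. The hypothesis is needed: stabilizing one point after another in $S_n$ changes the orbit of a pair $n-1$ times.

**Corollary 3.3 (Recoloring).** *Let $D$ be a directed graph on $n\ge2$ nodes with arbitrary attributes, and let $G=\mathrm{Aut}(D)$. Its edges have a coloring with at most $22\log^2n$ colors such that $G$ is exactly the group of permutations preserving every color class and every node orbit of $G$.*

*In particular, every 2-closed permutation group of degree $n$ is the automorphism group of a complete digraph with at most $44\log^2n$ edge colors and no node colors.*

Here a group is *2-closed* if it contains every permutation that preserves each of its orbits on ordered pairs.

Reading such a compact memory takes a strong GNN.

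**Theorem 3.4 (Edge Memory with WL GNNs).** *Let $T\ge\log n+1$.*

*(a) For all $k,L$, a $(k,L)$-bounded model with $q=n-1$ computes the node colors given by $L$ rounds of $k$-WL on the aggregated graph. It therefore matches time-then-graph with the same type of GNN.*

*(b) If $n$ is a power of two, every $(1,L)$-bounded model that counts histories has $q\ge n-1$, for every $L$.*

*(c) For all $k,L$ there is $\varepsilon>0$ such that, for all large $n$, every $(k,L)$-bounded model that counts histories has $q\ge n^\varepsilon$.*

The table summarizes the cost of counting histories when $T\ge\log n+1$.

| Computation available at each step | Bits per edge |
|---|---|
| RNN that sees only its own edge | $\Theta(T)$ |
| 1-WL GNN, any depth | $\log n+O(1)$ |
| $k$-WL GNN, fixed $k$ and depth | $\Theta(\log n)$ |
| GNN$^+$ | $\Theta(\log\log n)$ |

We prove Theorem 3.2 in Appendices A.1 and A.2, Corollary 3.3 in A.3, the upper bounds in A.4, and the lower bounds in A.5.

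## 4. Related Work

**Temporal expressivity.** The two frameworks and the aggregated graph are due to Gao & Ribeiro (2022). Souza et al. (2022) and Wałęga & Rawson (2024) study temporal message passing through WL tests, and Sälzer et al. (2025) study it through product logics. These works compare architectures, whereas our question concerns the size of the edge state.

**Representing groups with few colors.** Grech & Kisielewicz (2019) show that four colors suffice for abelian 2-closed groups. The closest general result we know is due to Sutherland (2026): $2d+3$ colors suffice for a homogeneous coherent configuration whose valencies are at most $d$, where $d\geq 2$. This covers transitive 2-closed groups, but the bound can be polynomial in $n$. Both works color all pairs of nodes. Corollary 3.3 is polylogarithmic for all groups and colors only existing edges.

Sutherland also shows, using affine planes, that linear dependence on $d$ is necessary if two-dimensional WL refinement must recover the original relations. Corollary 3.3 thus has no counterpart for recovery by that refinement.

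**Techniques.** The greedy coloring in A.3 adapts Construction 2.7 of Tymoczko (2004), with orbits of a subgroup in place of single points. Her analysis bounds the number of colors by the order of the group, and Theorem 3.2 replaces that analysis. Decomposing a group into primitive actions and treating the large ones separately is standard in isomorphism testing (Luks, 1982; Babai, 2016). The high-girth construction in A.5 follows Margulis (1982).

## 5. Conclusion and Future Work

Edge memory cannot be removed from most expressive equivariant recurrences. The amount needed is independent of the length of the history and doubly logarithmic in the number of nodes.

These are expressivity results. Our construction stores the isomorphism type of the whole past in node states, so it does not reduce total memory, and we do not claim that its updates are efficient or learnable. Its analysis depends on the classification of finite simple groups through the results cited in A.1.

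We leave open where the optimal number of states lies between $\log n$ and $22\log^2 n$. We also do not know whether a constant number suffices when non-edges may carry states.

## A. Proofs

### A.1. Chains of Large Primitive Groups

A *block* of a transitive group is a nonempty set whose translates are pairwise equal or disjoint. Blocks containing a point correspond to subgroups containing its stabilizer. The group is *primitive* if its only blocks are singletons and the whole set.

We use three published facts.

- **(F1)** (Maróti, 2002, Theorem 1.1.) A primitive group $\Lambda$ of degree $m$ has order less than $m^{1+\lfloor\log m\rfloor}$, or is one of $M_{11},M_{12},M_{23},M_{24}$ in its 4-transitive action, or satisfies $A_s^r\le\Lambda\le S_s\wr S_r$. In the last case it acts on $r$-tuples of $k$-subsets of an $s$-set, and $m=\binom sk^r$.
- **(F2)** (Livingstone & Wagner, 1965.) A group of degree $s$ that is transitive on $k$-subsets, where $2\le k\le s/2$, is transitive on 2-subsets.
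- **(F3)** (See Cameron, 1981, Section 5.) The socle of a 2-transitive group is elementary abelian or simple. For $s\ge9$, every 2-transitive action of $A_s$ has degree $s$.

Call a permutation group $\Lambda$ of degree $m\ge2$ *large* if $\log|\Lambda|>4\log^2m$, and *small* otherwise.

**Lemma A.1.** *A strictly decreasing chain of large primitive groups of degree $m$ has at most $8\log m$ members.*

*Proof.* **Parameters.** The first two cases of (F1) give small groups. So each member $\Lambda$ has parameters $(s,k,r)$ with $1\le k\le s/2$, and a transitive normal subgroup $N=A_s^r$. Since $s^r\le m$, we have $r\le\log m$ and
$$4\log^2m<\log|\Lambda|\le rs\log s+r\log r\le s\log m+\log^2m .$$
Thus $s>3\log m\ge3\log s$, which forces $s\ge10$.

Also $k<s/2$. Otherwise, complementation in all coordinates would commute with $\Lambda$ and give blocks of size two. Finally, $\Lambda/N$ embeds in $\mathbb Z_2\wr S_r$, so
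$$|\Lambda:N|\le2^rr!\le(r+1)^r\le s^r\le m. \tag{1}$$

**Each value of $r$ divides the next.** Let $\Lambda'\le\Lambda$ be members, and use primes for the data of $\Lambda'$. Since $s'>3\log m>r$, the simple group $A_{s'}$ has no nontrivial homomorphism to $\mathbb Z_2\wr S_r$. Hence $N'\le N$.

A point stabilizer in $N'$ is $W^{r'}$, where $W<A_{s'}$ is the stabilizer of a $k'$-set. As $k'<s'/2$, the subgroup $W$ is maximal and self-normalizing. Suppose an overgroup of $W^{r'}$ in $N'$ has an element whose $i$th coordinate $g$ is outside $W$. The overgroup then contains both $W$ and $gWg^{-1}$ in the $i$th factor, so it contains that whole factor.

Every such overgroup is therefore a product of copies of $W$ and $A_{s'}$, and every block of $N'$ has size a power of $\binom{s'}{k'}$. Fixing the first coordinate in the action of $N$ gives a block of $N$, and hence of $N'$, of size $m/\binom sk$. It follows that $\binom sk=\binom{s'}{k'}^e$ for an integer $e\ge1$, so $r'=er$.

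**Each value of $r$ allows at most two groups $N$.** Suppose $N>N'>N''$ share the same $r$, so that $s>s'>s''$. Then $\binom{s'}{k'}=\binom sk>s'$, which gives $k'\ge2$.

Let $Q$ be the projection of $N''$ to the first factor of $N'$. It is transitive on the $k'$-subsets of $s'$ points, and so on the 2-subsets by (F2). It is a nontrivial direct power of $A_{s''}$. In particular it has even order, so it swaps some pair and is 2-transitive. By (F3), $Q\cong A_{s''}$ and $s'=s''$, a contradiction.

**Counting.** By (1), at most $1+r\log(r+1)\le2r\log(r+1)$ members share one group $N$. If $R$ is the largest value of $r$, the distinct values of $r$ sum to at most $2R$. The chain thus has at most $8R\log(R+1)$ members, which is at most $8\log m$ by (1). ∎

### A.2. Orbit Splitting

*Proof of Theorem 3.2.*

**Roadmap:** We factor the size of the pair orbit along a chain of blocks containing $y$, and charge each change to one factor. Small factors are controlled by their orders. A large factor changes either because its primitive group shrinks, which Lemma A.1 controls, or because a certain orbit of $x$ is at least halved.

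Let $Y=G_ty$. If $|Y|=1$, the pair orbit is constant, so assume $|Y|\ge2$.

**Links.** A block of $G_t$ on $Y$ is also a block of every later group. Its translates remain the same, because all the groups are transitive on $Y$.

A *link* is a pair $I=(B,B')$ of blocks with $y\in B\subsetneq B'$. The set $B'$ is partitioned into $m_I=|B'|/|B|$ translates of $B$. At every time when $B$ and $B'$ are blocks, define:

- $J_t(I)$, the setwise stabilizer of $B'$ in $G_t$;
- $\Lambda_t(I)$, the transitive group induced by $J_t(I)$ on the $m_I$ translates;
- $K_t(I)$, the kernel of this action;
- $P_t(I)\le\Lambda_t(I)$, the image of the stabilizer of $x$ in $J_t(I)$.

All four groups decrease with $t$.

**Flags.** We maintain a chain of blocks $\{y\}=B_0\subsetneq\dots\subsetneq B_\ell=Y$, starting from the single link $(\{y\},Y)$. At time $t$, as long as some consecutive link $I$ has $\Lambda_t(I)$ large and imprimitive, we split it by inserting an intermediate block. Let $\mathcal F_t$ be the resulting set of consecutive links.

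We always have $\prod_Im_I=|Y|\le n$, so the process terminates. It has three properties:

1. For $I\in\mathcal F_t$, the group $\Lambda_t(I)$ is small or primitive.
2. A link with a small group is never split, so it belongs to $\mathcal F_\tau$.
3. The links ever created form a binary tree with at most $\log n$ leaves. There are thus at most $2\log n-1$ of them.

**Factoring the orbit.** Inside the stabilizer of $x$ in $G_t$, the setwise stabilizers of $B_0,\dots,B_\ell$ form an increasing chain. Multiplying its indices gives
$$|G_t(x,y)|=|G_tx|\prod_{I=(B,B')\in\mathcal F_t}|P_t(I)\,B|,$$
where $P_t(I)B$ is the orbit of $B$ among the $m_I$ translates. The same formula holds for $G_{t+1}$ with the same links $\mathcal F_t$.

Hence, if the pair orbit changes from time $t$ to $t+1$, then $P_{t+1}(I)\ne P_t(I)$ for some $I\in\mathcal F_t$. Charge the step to one such link. There are three cases.

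**Case 1: $\Lambda_t(I)$ is small.** Then $\log|P_t(I)|\le4\log^2m_I$, and each such step at least halves $|P_t(I)|$. By property 2, the number of these steps over all links is at most
$$\sum_{I\in\mathcal F_\tau}4\log^2m_I\le4\log^2n .$$

**Case 2: $\Lambda_t(I)$ is large and $\Lambda_{t+1}(I)\ne\Lambda_t(I)$.** For a fixed link, the groups $\Lambda_t(I)$ at these steps form a strictly decreasing chain. They are primitive by property 1. Lemma A.1 allows at most $8\log n$ such steps per link.

**Case 3: $\Lambda_t(I)$ is large and $\Lambda_{t+1}(I)=\Lambda_t(I)$.** Omit $I$ from the notation. Since $K_t$ is normal in $J_t$,
$$|\Lambda_t:P_t|=|J_t:K_t\,\mathrm{Stab}_{J_t}(x)|=\frac{|J_tx|}{|K_tx|}.$$
At such a step the left side at least doubles, while $|J_tx|$ does not increase. So $|K_tx|$ is at least halved. It never increases and lies between $1$ and $n$. There are therefore at most $\log n$ such steps per link.

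Altogether, the number of changes is at most
$$4\log^2n+9\log n\,(2\log n-1)\le22\log^2n-1 .\qquad∎$$

### A.3. Recoloring

*Proof of Corollary 3.3.* Let $E$ be the edge set, which we may assume is nonempty. Let $G_0$ consist of all permutations preserving $E$ and every node orbit of $G$.

We color in rounds. Before round $t$, we have a group $G_{t-1}\ge G$ that preserves the set of uncolored edges. In round $t$:

1. From each $G_{t-1}$-orbit of uncolored edges, choose one $G$-orbit.
2. Give color $t$ to the union $C_t$ of the chosen orbits.
3. Let $G_t$ be the setwise stabilizer of $C_t$ in $G_{t-1}$.

Then $G_t\ge G$, and $G_t$ preserves the remaining uncolored edges. Let $q$ be the last round.

**The group is correct.** The permutations preserving all color classes and all node orbits of $G$ are exactly the elements of $G_q$. Every $G$-orbit of edges is chosen in some round $t$, and it equals the intersection of $C_t$ with a $G_{t-1}$-orbit. So $G_q$ preserves it. Attributes are constant on $G$-orbits, so $G_q\le\mathrm{Aut}(D)=G$. Hence $G_q=G$.

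**Few colors are used.** Since $G\le G_t\le G_0$, all these groups have the same node orbits. Take an edge $e\in C_q$ and a round $t<q$. The orbit $G_{t-1}e$ meets $C_t$ by construction. The orbit $G_te$ does not, because $e\notin C_t$. Thus $G_0e,\dots,G_{q-1}e$ are distinct, and Theorem 3.2 gives $q\le22\log^2n$.

**2-closed groups.** Apply the above to the complete digraph whose attributes are the orbits of the group on nodes and pairs. Number the node orbits by a function $o$, and append to the color of $(i,j)$ a bit saying whether $o(i)<o(j)$. A permutation preserving these bits preserves each node's number of predecessors, and hence each node orbit. ∎

### A.4. Upper Bounds on Edge Memory

*Proof of Theorem 3.1(a).* For each isomorphism class of temporal graphs of length $t\geq1$, let $\mathcal K$ be its lexicographically least member. Number the node orbits of $\mathrm{Aut}(\mathcal K)$ by a function $o$. Apply Corollary 3.3 to the aggregated graph of $\mathcal K$, obtaining a coloring $c$ of its edge set $E$.

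For a permutation $\pi$, define the memory $\mathrm{Enc}(\pi\mathcal K)$ to have edge set $\pi E$, state $(\mathcal K,o(i))$ at node $\pi(i)$, and state $c(i,j)$ on edge $(\pi(i),\pi(j))$.

By Corollary 3.3, two permutations $\pi,\sigma$ give the same memory exactly when $\sigma^{-1}\pi\in\mathrm{Aut}(\mathcal K)$, that is, when $\pi\mathcal K=\sigma\mathcal K$. Different classes give different node states. Thus $\mathrm{Enc}$ is well defined, injective and equivariant. Encode the empty sequence by $M_0$.

Let $U_t$ invert $\mathrm{Enc}$, append the new snapshot, and apply $\mathrm{Enc}$ again. On memories outside the image of $\mathrm{Enc}$, let it return constant states. This update is equivariant. Its final node state $(\mathcal K,o(i))$ identifies exactly the isomorphism type of the temporal graph with that node marked. ∎

*Proof of Theorem 3.4(a).* Let $h_{i,t}$ contain three items:

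- the node history $X_{i,\le t}$;
- the sorted list of distinct histories of edges leaving $i$;
- the WL color of $i$ in the aggregated graph at time $t$.

Let $c_t(i,j)\le n-1$ be the position of the history of $(i,j)$ in that list.

The history $A_{i,j,\le t}$ is determined by $h_{i,t-1}$, $c_{t-1}(i,j)$ and $A_{i,j,t}$. So the attributes of any tuple in the step graph determine its attributes in the aggregated graph. By induction on rounds, the same holds for WL colors. One round determines the new list, and the new list and history determine $c_t(i,j)$. The model is therefore $(k,L)$-bounded. ∎

### A.5. Lower Bounds on Edge Memory

**A common construction.** Let $F$ be a group of order at most $n$ with distinct involutions $g_1,\dots,g_d$, where $d\le2^{T-1}-1$. Identify $F$ with a subset of $V$ and leave the other nodes isolated. The sets
$$R_a=\{(u,ug_a):u\in F\}$$
are disjoint undirected matchings. Choose distinct nonzero words $w_a\in\{0,1\}^{T-1}$, and let $\mathcal P$ be the temporal graph of length $T-1$ in which $R_a$ has history $w_a$.

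Left translations are automorphisms of $\mathcal P$, so by equivariance they preserve its memory. Hence $h_{T-1}$ is constant on $F$, and $c_{T-1}$ is constant on each $R_a$. If $q<d$, two matchings $R_a\ne R_b$ have the same state.

Extend $\mathcal P$ by the snapshot $R_a$ or by the snapshot $R_b$. The history $(w_a,1)$ occurs only in the first extension. The last step graphs $D_a$ and $D_b$, however, differ only by exchanging the attributes of these two matchings. To prove $q\ge d$, it suffices to show that $D_a$ and $D_b$ receive the same multiset of outputs.

*Proof of Theorem 3.1(b).* Take $d=\min\{\lfloor\log n\rfloor,2^{T-1}-1\}$ and $F=\mathbb Z_2^d$ with its standard basis. Exchanging coordinates $a$ and $b$ maps $D_a$ to $D_b$. Equivariance of $U_T$ gives equal multisets of outputs. ∎

*Proof of Theorem 3.4(b).* Take $F=\mathbb Z_2^{\log n}$ with all $d=n-1$ nonzero elements. All nodes of $D_a$ and $D_b$ have the same attribute and the same multiset of incident edge attributes. They therefore have the same 1-WL color in every round. ∎

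For general $n$, the same argument with isolated nodes gives $q\ge2^{\lfloor\log n\rfloor}-1$, as used in the table.

*Proof of Theorem 3.4(c).* We use two standard facts. The multiset of colors after $L$ rounds of $k$-WL is determined by first-order sentences with counting quantifiers, of quantifier rank bounded in terms of $k$ and $L$ (Cai et al., 1992). For each rank there is a radius $\rho$ such that two structures agree on these sentences whenever a bijection between them preserves the isomorphism types of rooted balls of radius $\rho$ (Nurmonen, 1996).

Fix this $\rho=\rho(k,L)\ge1$ and put $\gamma=2\rho+1$. Suppose that $\bigcup_aR_a$ has girth greater than $\gamma$. In both $D_a$ and $D_b$, the ball around a node of $F$ is then a regular tree of depth $\rho$. All its nodes have the same attribute, and all its internal nodes see the same multiset of edge attributes. These balls are isomorphic, and the isolated nodes agree. So the multisets of WL colors, and hence of outputs, are equal.

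It remains to obtain this girth with $|F|$ polynomial in $d$. For $1\le a\le d$, let
$$g_a=\begin{pmatrix}3a&1-9a^2\\1&-3a\end{pmatrix}.$$
This matrix squares to the identity and acts on the real projective line by $z\mapsto3a+1/(z-3a)$. It sends every point outside $[3a-1,3a+1]$ into that interval, and these intervals are pairwise disjoint. A nonempty product with no two consecutive factors equal therefore sends $\infty$ to a finite point. Its lower left entry is thus a nonzero integer.

For products of length at most $\gamma$, this entry has absolute value at most $(12d^2)^\gamma$. Choose a prime $p$ with $(12d^2)^\gamma<p\le2(12d^2)^\gamma$, and take $F=\mathrm{GL}_2(\mathbb F_p)$. None of these products becomes the identity in $F$. So the $g_a$ remain distinct involutions, and the girth exceeds $\gamma$.

Finally, $|F|\le16(12d^2)^{4\gamma}$. For all large $n$ we may therefore take $d=\lceil n^{1/(9\gamma)}\rceil$, which satisfies $|F|\le n$ and $d\le n-1\le2^{T-1}-1$. This gives $q\ge n^{1/(9\gamma)}$. ∎
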